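\documentclass[12pt, onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\mc}{\mathcal}
\newcommand{\uR}{\underline{R}}
\newcommand{\hth}{\widehat{\theta}}

\begin{document}

\title{Redundancy with Side Information from a Correlated Source: A Data Processing Proof for Regular Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network packet is too short for a universal code to learn its source, but a string stored from a related source can help. For a family with $d$ parameters under Jeffreys' prior, Beirami and Fekri stated that side information of length $m$ with degree of correlation $t$ leaves a redundancy of $\frac d2\log(1+\frac nm+\frac{2n}t)+o(1)$ on $n$ symbols. We derive this formula from the data processing inequality, with $n,m,t$ tending to infinity at arbitrary rates. We assume their regularity conditions, the Clarke--Barron bound for compression without side information (which they also use), and a logarithmic integrability condition (which they do not list). We show that their listed conditions alone do not imply the formula, and we verify all of our assumptions for the full families of memoryless and first-order Markov sources.
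\end{abstract}

\section{Introduction}
\label{sec:intro}

Packets that cross a network often come from servers with similar content. A universal code that treats each packet separately pays every time for learning the source statistics, at a cost of about $\frac d2\log n$ for $d$ parameters and $n$ symbols~\cite{CB90}. A string from a similar server, stored at both ends of a connection, removes part of this cost.

Beirami and Fekri~\cite{BF} modeled the similarity of two servers by a single integer $t$. Their main result~\cite[Theorem 2]{BF} says that $m$ stored symbols are worth $(\frac1m+\frac2t)^{-1}$ symbols from the source being compressed. The argument given for it is a sketch based on Gaussian approximation, and we know of no other proof. Here we give a short and complete one under explicit hypotheses. The paper proceeds as follows.
\begin{itemize}
\item In Section~\ref{sec:motivation}, we review earlier work and explain the simplification.
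\item In Section~\ref{sec:setup}, we state the model and the assumptions. One integrability condition is added to what is used in~\cite{BF}.
\item In Section~\ref{sec:correlation}, we prove two lemmas on estimation errors in the model.
\item In Section~\ref{sec:redundancy}, we prove the redundancy formula under these assumptions.
\item In Section~\ref{sec:gain}, we deduce the side information gain for sources of positive entropy rate.
\item In Section~\ref{sec:impact}, we show that the formula can fail under the conditions listed in~\cite{BF}, so that some further hypothesis is unavoidable.
\item In Section~\ref{sec:markov}, we verify the assumptions for memoryless and first-order Markov sources. Section~\ref{sec:conclusion} concludes the paper.
\end{itemize}

\section{Motivation}
\label{sec:motivation}

When the two sources are memoryless and identical, the redundancy with side information is the difference of the ordinary redundancies at lengths $n+m$ and $m$. Beirami and Fekri used this in~\cite{BF12a}, and in~\cite{BF12b} they let one parameter vector be a Gaussian perturbation of the other. Wu \emph{et al.}~\cite{Wu} applied the Clarke--Barron expansion to two samples that share some of their parameters. Reznik~\cite{Reznik} found a similar harmonic law for the effective length of mismatched training data in a weighted Krichevsky--Trofimov code.

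In the model of~\cite{BF}, the packet and the stored string are the ends of a Markov chain of five variables. The argument there takes the maximum likelihood estimator to be sufficient, replaces all five variables by Gaussian vectors, and evaluates a conditional mutual information under an improper prior. This identifies the answer and its cause, which is that the variances $\frac1n,\frac1t,\frac1t,\frac1m$ add. However, the estimator need not be sufficient, and mutual information is not continuous under convergence in distribution. A direct justification would have to control the logarithms of densities and lattice probabilities along the whole chain, at three unrelated scales.

We replace only one conditional law, namely the posterior given the \emph{shortest} string in the chain. The Clarke--Barron bound says that this costs almost nothing in relative entropy. By data processing, it costs no more between the ends of the chain. Since the shortest string has the widest posterior, the rest of the chain only averages a smooth bounded function, and for that purpose convergence in distribution is enough. Thus the proof needs no sufficient statistic, no local limit theorem and no improper prior, and it treats all growth rates at once.

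Two of the ideas have precedents. The connection between the redundancy expansion and posterior normality in relative entropy, on which Lemma~\ref{lem:posterior} rests, goes back to Clarke and Barron~\cite{CB90} and Clarke~\cite{Clarke99}. The principle that channels preserve convergence of relative entropy was developed, in the quantum setting, by Shirokov~\cite{Shirokov}. We prove directly what we need from both.

\section{Problem Setup}
\label{sec:setup}

Let $\mc X$ be a finite alphabet and let $\Theta_d\subset\mathbb R^d$ be open. Each $\theta\in\Theta_d$ determines a law $\mu^k_\theta$ on $\mc X^k$ for every $k$, and a Fisher information matrix per symbol $\mc I(\theta)$, both measurable in $\theta$. Jeffreys' prior is
\begin{equation}
w(\theta)\triangleq |\mc I(\theta)|^{1/2}/C,\qquad C\triangleq\int_{\Theta_d}|\mc I(\phi)|^{1/2}\,d\phi .
\end{equation}
Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and $\Rightarrow$ is convergence in distribution. We identify a density with its law. Write $\gamma^v_\theta\triangleq\mc N(0,v\,\mc I(\theta)^{-1})$ for $v\ge0$, and $\gamma_\theta\triangleq\gamma^1_\theta$. For $v>0$, the differential entropy of $\gamma^v_\theta$ is
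\begin{equation}
h(\gamma^v_\theta)=\frac d2\log(2\pi e v)-\log\big(Cw(\theta)\big).
\label{eq:h}
\end{equation}

A \emph{link of length $k$} is a pair $(\theta,S^k)$ with $\theta\sim w$ and $S^k\sim\mu^k_\theta$. The correlation model of~\cite{BF} is the Markov chain
\begin{equation}
X^n\;-\;\theta^{(1)}\;-\;Z^t\;-\;\theta^{(2)}\;-\;Y^m
\label{eq:chain}
\end{equation}
whose adjacent pairs are links of lengths $n,t,t,m$. Here $X^n$ is the packet, $Y^m$ is the side information, and the other three nodes are hidden.

As in~\cite{BF}, the average maximin redundancies are evaluated at Jeffreys' prior, for strictly lossless prefix-free codes with real-valued lengths. The least expected length is $H(X^n)$ without side information, and $H(X^n|Y^m)$ when both the encoder and the decoder know $Y^m$. Subtracting $H(X^n|\theta^{(1)})$ gives the two redundancies,\footnote{In~\cite[(28)]{BF} the minimum over codes is printed inside the expectation over the parameters. We minimize the expectation, which gives the quantity~\cite[(29)]{BF} analyzed there.}
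\begin{equation}
\uR^n=I(X^n;\theta^{(1)}),\qquad
\uR^{n,m,t}=I(X^n;\theta^{(1)}|Y^m)=\uR^n-I(X^n;Y^m).
\label{eq:R}
\end{equation}

\begin{assumption}[regularity]
\label{as:reg}
Every $\mc I(\theta)$ is positive definite, and $C<\infty$. There is an $\mathbb R^d$-valued estimator $\hth$ whose scaled error $U_k\triangleq\sqrt k\,(\theta-\hth(S^k))$ satisfies $U_k\Rightarrow\gamma_\theta$ for each fixed $\theta\in\Theta_d$.
\end{assumption}

\begin{assumption}[averaging over the prior]
\label{as:avg}
For links of length $k$:
\begin{itemize}
\item[(a)] $\limsup_k r_k\le0$, where $r_k\triangleq\uR^k-\frac d2\log\frac{k}{2\pi e}-\log C$.
\item[(b)] $E|\log w(\theta)|<\infty$, and the sequence $\log(1+\|U_k\|)$ is uniformly integrable.
\end{itemize}
\end{assumption}

Assumption~\ref{as:reg} is contained in~\cite[Assumption 1]{BF}. Condition (a) is the upper half of the Clarke--Barron expansion $r_k\to0$, which~\cite[Section V-A]{BF} takes as given and which involves no side information. Condition (b) is our addition. Its second part holds whenever $E\|U_k\|^\alpha$ is bounded for some $\alpha>0$.

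\section{Implications of the Correlation Model}
\label{sec:correlation}

Assumptions~\ref{as:reg} and~\ref{as:avg} are in force throughout this section. We first approximate the posterior in one link by a Gaussian, with a small heavy-tailed part mixed in so that logarithmic moments suffice. Let $\kappa(u)\propto(1+\|u\|^2)^{-(d+1)/2}$ be the Cauchy density on $\mathbb R^d$, whose Fourier transform is $e^{-\|\xi\|}$. We use densities
\begin{equation}
q_a\triangleq(1-\epsilon)\,\mc N(0,\Sigma(a))+\epsilon\kappa,\qquad a\in\mathbb R^d,
\label{eq:q}
\end{equation}
where $0<\epsilon<1$ and $\Sigma$ is continuous with eigenvalues bounded away from zero. The map $a\mapsto q_a$ is continuous in the uniform norm and in $L^1$. For some constant $c$, these densities and their Fourier transforms satisfy
\begin{equation}
\epsilon\kappa\le q_a\le c,\qquad |\widehat q_a(\xi)|\le c\,e^{-\|\xi\|}.
\label{eq:qbounds}
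\end{equation}

\begin{lemma}
\label{lem:posterior}
We have $r_k\to0$. For every $\delta>0$ there is a family~\eqref{eq:q} such that
\begin{equation}
E\,D(\gamma_\theta\|q_\theta)\le\delta,\qquad
\Delta_k\triangleq E\,D\big(P_{U_k|S^k}\,\|\,q_{\hth(S^k)}\big)\le\delta+o(1).
\label{eq:approx}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $G\sim\gamma_\theta$ given $\theta$, so that $(\hth,U_k)\Rightarrow(\theta,G)$. By (b), $E\log(1+\|G\|)<\infty$, and so $D(\gamma_\theta\|\kappa)$ is integrable by~\eqref{eq:h}. Define $\epsilon$ by $-\log(1-\epsilon)=\delta/2$. Lusin's theorem gives a compact set $\Theta'$ on which $\mc I^{-1}$ is continuous and for which
\[
E\big[\big(D(\gamma_\theta\|\kappa)-\log\epsilon\big)\mathbf 1\{\theta\notin\Theta'\}\big]\le\delta/2 .
\]
Extend $\mc I^{-1}$ from $\Theta'$ to a map $\Sigma$ as in~\eqref{eq:q}, by applying Tietze's theorem and truncating the eigenvalues from below. The first bound follows from $q_\theta\ge(1-\epsilon)\gamma_\theta$ on $\Theta'$ and $q_\theta\ge\epsilon\kappa$ elsewhere.

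Next, \eqref{eq:h} gives $h(U_k|S^k)=h(w)-\uR^k+\frac d2\log k=E\,h(\gamma_\theta)-r_k$. The variables $\log q_{\hth}(U_k)$ are uniformly integrable by~\eqref{eq:qbounds} and (b). Hence
\[
0\le\Delta_k=r_k-E\,h(\gamma_\theta)-E\log q_{\hth}(U_k)=r_k+E\,D(\gamma_\theta\|q_\theta)+o(1).
\]
With (a), this gives the second bound. It also gives $\liminf r_k\ge-\delta$ for every $\delta$, so $r_k\to0$.
\end{IEEEproof}

Next we show that variances add along~\eqref{eq:chain}, in either direction. For a node $V$, let $T(V)=\hth(V)$ if $V$ is a string and $T(V)=V$ if $V$ is a parameter vector. Any two of these five points differ by a vector that tends to zero in probability as $n,m,t\to\infty$. We write $\approx$ between random variables whose difference tends to zero in $L^1$.

\begin{lemma}
\label{lem:add}
Suppose that $k\triangleq\min\{n,m,t\}\to\infty$ and that $k/n$, $k/m$, $k/t$ converge. Let $\theta$ be either parameter node. For two nodes $V,V'$, let $W=\sqrt k\,(T(V')-T(V))$, and let $v$ be the limit of the sum of $k/\ell$ over the links between them, where $\ell$ is the length of the link. Then, for every $\xi\in\mathbb R^d$,
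\begin{equation}
E\big[e^{i\xi\cdot W}\,\big|\,V\big]\approx\varphi_\xi(\theta)^v,\qquad
\varphi_\xi(\theta)\triangleq e^{-\xi^\top\mc I(\theta)^{-1}\xi/2}.
\label{eq:cf}
\end{equation}
Moreover, $(\theta,\mc I(\theta),W)\Rightarrow(\theta,\mc I(\theta),G)$, where $G\sim\gamma^v_\theta$ given $\theta$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:local} (appendix), every bounded measurable $f$ and every node $V$ satisfy
\begin{equation}
f(\theta^{(1)})\approx f(\theta^{(2)})\approx E[f(\theta)|V].
\label{eq:local}
\end{equation}
For a single link we may thus take $\theta$ to be its own parameter, and $W=\pm\sqrt{k/\ell}\,U_\ell$. If $V$ is the parameter, \eqref{eq:cf} follows from Assumption~\ref{as:reg} and bounded convergence. If $V$ is the string, compare $P_{U_\ell|V}$, $q_{\hth(V)}$, $q_\theta$ and $\gamma_\theta$ in turn. Pinsker's inequality and~\eqref{eq:approx} give $E\|P_{U_\ell|V}-\gamma_\theta\|_1\le2\sqrt{2\delta}+o(1)$ for every $\delta$, which implies~\eqref{eq:cf}.

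For a longer path, split $W=W_1+W_2$ and $v=v_1+v_2$ at an intermediate node. The Markov property, induction and~\eqref{eq:local} give
\[
E[e^{i\xi\cdot W}|V]\approx E[e^{i\xi\cdot W_1}\varphi_\xi(\theta)^{v_2}|V]
\approx\varphi_\xi(\theta)^{v_2}E[e^{i\xi\cdot W_1}|V]\approx\varphi_\xi(\theta)^v .
\]
Finally, \eqref{eq:cf} and~\eqref{eq:local} give $E[f(\theta)e^{i\xi\cdot W}]\to E[f(\theta)\varphi_\xi(\theta)^v]$ for every bounded measurable $f$. In particular, the joint characteristic function of $(\theta,\mc I(\theta),W)$ converges as claimed.
\end{IEEEproof}

\section{Average Maximin Redundancy}
\label{sec:redundancy}

We now prove both conclusions of~\cite[Theorem 2]{BF}. The first needs no assumptions beyond the existence of the prior.

\begin{theorem}
\label{thm:main}
For all $n,m,t$,
\begin{equation}
0\le\uR^n-\uR^{n,m,t}\le\min\{m,t\}\log|\mc X|,
\label{eq:bounded}
\end{equation}
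so $\uR^{n,m,t}=\uR^n-O(1)$ if $\min\{m,t\}$ is bounded. Under Assumptions~\ref{as:reg} and~\ref{as:avg}, if $n,m,t\to\infty$ at any rates, then
\begin{equation}
\uR^{n,m,t}=\frac d2\log\Big(1+\frac n{m^\star}\Big)+o(1),\qquad
\frac1{m^\star}\triangleq\frac1m+\frac2t .
\label{eq:main}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The bound~\eqref{eq:bounded} follows from~\eqref{eq:R} and $I(X^n;Y^m)\le\min\{H(Y^m),H(Z^t)\}$. For~\eqref{eq:main}, put $\frac1{n^\star}=\frac1n+\frac2t+\frac1m$. By~\eqref{eq:R} and $r_n\to0$, it suffices to show that
\begin{equation}
I(X^n;Y^m)=\frac d2\log\frac{n^\star}{2\pi e}+\log C+o(1).
\label{eq:goal}
\end{equation}
Let $k=\min\{n,m,t\}$. By passing to subsequences, we may assume that $k/n$, $k/m$, $k/t$ converge and that one fixed link $(\theta,S)$ of the chain has length $k$. Then $k/n^\star\to v\in[1,4]$. Name the two ends of the chain $A$ and $B$, so that $A-\theta-S-B$ is a Markov chain. Possibly $B=S$.

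\emph{Step 1: data processing.} Fix $\delta>0$ and take $q$ from Lemma~\ref{lem:posterior}. By (b), there is $\eta>0$ such that $w_\eta\triangleq\max\{w,\eta\}$ satisfies $E\log(w_\eta/w)\le\delta$. Define a bounded function $F$ and a measure $Q$ by
\[
F(\theta,s)\triangleq\frac{q_{\hth(s)}\big(\sqrt k\,(\theta-\hth(s))\big)}{w_\eta(\theta)},\qquad
Q\triangleq k^{d/2}F\cdot(P_\theta\times P_S).
\]
Then $Q$ has mass at most one, and $D(P_{\theta S}\|Q)=\Delta_k+E\log(w_\eta/w)\le2\delta+o(1)$.

Given the chain, draw $\theta'\sim P_{\theta|A}$ and $S'\sim P_{S|B}$ independently. Let $E'$ average over these two draws only, and put $J\triangleq E'F(\theta',S')$, a function of $(A,B)$. The pair of channels $P_{A|\theta}$, $P_{B|S}$ maps $P_{\theta S}$ to $P_{AB}$. By Bayes' rule, it maps $Q$ to $k^{d/2}J\cdot(P_A\times P_B)$. The divergence between the two images is nonnegative, since the second has mass at most one. The data processing inequality therefore gives
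\begin{equation}
0\le I(X^n;Y^m)-\frac d2\log k-E\log J\le2\delta+o(1).
\label{eq:sandwich}
\end{equation}

\emph{Step 2: the limit of $J$.} Write $W\triangleq\sqrt k\,(\theta'-\hth(S'))=W_A+W_0+W_B$, where
\[
W_A=\sqrt k\,(\theta'-\hth(A)),\quad
W_0=\sqrt k\,(\hth(A)-\hth(B)),\quad
W_B=\sqrt k\,(\hth(B)-\hth(S')).
\]
The pairs $(A,\theta')$ and $(B,S')$ have the laws of $(A,\theta)$ and $(B,S)$. So $\theta'\sim w$, and both $\theta'-\theta$ and $\hth(S')-\theta$ tend to zero in probability. Continuity of $a\mapsto q_a$ in the uniform norm, and Lemma~\ref{lem:local} applied to $1/w_\eta$, give $F(\theta',S')\approx q_\theta(W)/w_\eta(\theta)$.

The paths from $A$ to $\theta$ and from $B$ to $S$ together contain every link except $(\theta,S)$. Hence $E'e^{i\xi\cdot(W_A+W_B)}\approx\varphi_\xi(\theta)^{v-1}$ by independence and Lemma~\ref{lem:add}. By Fourier inversion and dominated convergence, using~\eqref{eq:qbounds},
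\[
J\approx\frac1{(2\pi)^dw_\eta(\theta)}\int\widehat q_\theta(\xi)\,e^{i\xi\cdot W_0}\,E'e^{i\xi\cdot(W_A+W_B)}\,d\xi
\approx\frac{(q_\theta*\gamma^{v-1}_\theta)(W_0)}{w_\eta(\theta)} .
\]
The right side is a positive continuous function of $(\theta,\mc I(\theta),W_0)$. Lemma~\ref{lem:add}, applied to the whole chain, now yields
\begin{equation}
\log J\Rightarrow\log(q_\theta*\gamma^{v-1}_\theta)(G)-\log w_\eta(\theta),\qquad G\sim\gamma^v_\theta\text{ given }\theta .
\label{eq:limitJ}
\end{equation}

\emph{Step 3: expectations.} By~\eqref{eq:qbounds} and Jensen's inequality,
\[
\log(c/\eta)\ge\log J\ge E'\big[\log(\epsilon\kappa(W))-\log w_\eta(\theta')\big].
\]
Each of $W_A,W_0,W_B$ is distributed as a sum of at most four terms $\pm\sqrt{k/\ell}\,U_\ell$ with $\ell\ge k$. Since $\log(1+\|\cdot\|)$ is subadditive, the bracket is uniformly integrable by (b). So are its conditional expectations, and hence so is $\log J$. Taking expectations in~\eqref{eq:limitJ} and using~\eqref{eq:h},
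\[
E\log J\to\log C-\frac d2\log(2\pi ev)-E\,D\big(\gamma^v_\theta\,\|\,q_\theta*\gamma^{v-1}_\theta\big)-E\log\frac{w_\eta}{w}.
\]
Both expectations on the right lie in $[0,\delta]$. For the first, this follows from~\eqref{eq:approx}, because $\gamma^v_\theta=\gamma_\theta*\gamma^{v-1}_\theta$ and convolution does not increase divergence. Substituting into~\eqref{eq:sandwich} and using $k/n^\star\to v$ gives~\eqref{eq:goal} up to an error of $2\delta$. Since $\delta$ is arbitrary, the proof is complete.
\end{IEEEproof}

The single estimate~\eqref{eq:sandwich} supplies both achievability and converse. The choice of the shortest link keeps every ratio $k/\ell$ at most one, which is why the relative growth of $n$, $m$ and $t$ plays no role.

\section{Side Information Gain}
\label{sec:gain}

Let $H^n(\theta)$ be the entropy of $\mu^n_\theta$, and put $\widehat R\triangleq\frac d2\log(1+n/m^\star)$. The side information gain of~\cite{BF} is $g^{n,m,t}(\theta)\triangleq(H^n(\theta)+\uR^n)/(H^n(\theta)+\uR^{n,m,t})$. Its expansion~\cite[Theorem 3]{BF} now follows.

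\begin{corollary}
Let Assumptions~\ref{as:reg} and~\ref{as:avg} hold, let $\theta$ have positive entropy rate, and let $n\to\infty$. If $\min\{m,t\}$ is bounded, then $g^{n,m,t}(\theta)=1+O(1/n)$. If $m,t\to\infty$, then
\[
g^{n,m,t}(\theta)=1+\frac{\uR^n-\widehat R}{H^n(\theta)+\widehat R}+o\Big(\frac1n\Big).
\]
\end{corollary}
\begin{IEEEproof}
The numerator and the denominator of $g^{n,m,t}(\theta)$ are both of order $n$. In the first case they differ by $O(1)$, by~\eqref{eq:bounded}. In the second, the denominator is $H^n(\theta)+\widehat R+o(1)$, by~\eqref{eq:main}.
\end{IEEEproof}

\section{Impact of the Regularity Conditions}
\label{sec:impact}

We now explain why Assumption~\ref{as:avg} is present. The formula itself forces an expansion of Clarke--Barron type, and condition (b) cannot be deleted from Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:counter}
If~\eqref{eq:main} holds whenever $n,m,t\to\infty$, then $r_k$ has a finite limit. There is a family of ternary memoryless sources that satisfies all of~\cite[Assumption 1]{BF} and has $r_k\to-\infty$. For this family, (a) holds and~\eqref{eq:main} fails.
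\end{proposition}
\begin{IEEEproof}
Reversing the chain shows that $I(X^n;Y^m)$ is symmetric in $n$ and $m$. So $\uR^{n,m,t}-\uR^{m,n,t}=\uR^n-\uR^m$. By~\eqref{eq:main}, the left side is $\frac d2\log\frac nm+o(1)$. Thus $r_k$ is a Cauchy sequence.

For the example, let $p_*$ be the uniform law on three symbols, and let $e_1,e_2\in\mathbb R^3$ be orthonormal with zero coordinate sums. Consider the spiral
\[
p_\theta=p_*+b(\theta)(e_1\cos\theta+e_2\sin\theta),\qquad b(\theta)=\frac1{\theta(\log\theta)^{3/2}},\qquad\theta>10 .
\]
All probabilities exceed $\frac14$. The map $\theta\mapsto p_\theta$ is smooth with nonzero derivative, and its inverse is continuous because $b$ is strictly decreasing. For a multinomial model with these properties, the maximum likelihood estimator is asymptotically normal with variance $\mc I(\theta)^{-1}$~\cite{Birch}. Both $\mc I(\theta)^{1/2}$ and the speed of the curve lie within constant factors of $b(\theta)$. Hence $C$ and the length of the curve are finite, and $\alpha_k\triangleq P(\theta>k)$ is of order $(\log k)^{-1/2}$.

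Choose $O(\sqrt k)$ points on the curve so that every $p_\theta$ is within $k^{-1/2}$ of one of them. Code with the mixture of memoryless sources that gives weight $\frac12$ to $p_*$ and spreads the rest evenly over these points. For any of its components $p$ we have $D(p_\theta\|p)\le4\|p_\theta-p\|^2$. The redundancy on $k$ symbols is therefore at most $\frac12\log k+O(1)$ for all $\theta$, and it is $O(1)$ for $\theta>k$, where $\|p_\theta-p_*\|\le1/k$. Thus $\uR^k\le\frac{1-\alpha_k}2\log k+O(1)$, and $r_k\to-\infty$.
\end{IEEEproof}

In particular, \cite[Theorem 2]{BF} is false if only the conditions listed in~\cite[Assumption 1]{BF} are imposed. The two-sided expansion $r_k\to0$ also fails in this example, and we do not settle whether assuming it would make (b) unnecessary.

\section{A Markov Case Study}
\label{sec:markov}

The numerical examples of~\cite{BF} use first-order Markov sources. We check that Theorem~\ref{thm:main} covers them, with no neighborhood of the boundary removed. For (a) we follow the Laplace method of Clarke and Barron~\cite{CB90}; see also~\cite{XB,Atteson}.

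\begin{proposition}
\label{prop:markov}
Let $K=|\mc X|\ge2$. Assumptions~\ref{as:reg} and~\ref{as:avg} hold for the family of all memoryless sources with positive probabilities, and for the family of all stationary first-order Markov sources with positive transition probabilities.
\end{proposition}
\begin{IEEEproof}
We treat Markov sources. The memoryless case is the same with a single row. Let $\theta_{ij}$ be the transition probabilities, with $K-1$ coordinates taken from each row. Let $\pi$ be the stationary law and $\rho=\min\theta_{ij}$, so that $\pi_i\ge\rho$. Below, $c$ denotes constants that depend only on $K$. Since $|\mc I(\theta)|=\prod_i\pi_i^{K-1}/\prod_{i,j}\theta_{ij}$, we have
\begin{equation}
\rho^{d/2}\le|\mc I(\theta)|^{1/2}\le\prod_{i,j}\theta_{ij}^{-1/2}.
\label{eq:det}
\end{equation}
Dirichlet integrals then give $C<\infty$, $E\rho^{-1/4}<\infty$ and $E|\log w|<\infty$.

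\emph{The estimator.} Let $N_{ij}$ be the transition counts in $S^k$, let $N_i=\sum_jN_{ij}$, and take $\hth_{ij}=(N_{ij}+1/K)/(N_i+1)$. The empirical transition frequencies are asymptotically normal with covariance $\mc I(\theta)^{-1}$~\cite{Billingsley}, and so is $\hth$. This is Assumption~\ref{as:reg}.

Fix $\theta$ and $k\ge2$. The martingale $M_{ij}=N_{ij}-\theta_{ij}N_i$ has $E_\theta M_{ij}^2\le k$. The count $N_i$ stochastically dominates a binomial variable with parameters $(k-2,\rho)$, so $E_\theta(N_i+1)^{-1}\le1/((k-1)\rho)$. Since $|\hth_{ij}-\theta_{ij}|\le(|M_{ij}|+1)/(N_i+1)$, the Cauchy--Schwarz inequality gives $E_\theta\|U_k\|^{1/2}\le c\rho^{-1/2}$. Hence $E\|U_k\|^{1/4}\le c\,E\rho^{-1/4}$, which proves (b).

\emph{The redundancy.} Let $\bar\mu^k$ be the mixture of the $\mu^k_\theta$ under $w$. Put $\psi_k(\theta)=D(\mu^k_\theta\|\bar\mu^k)-\frac d2\log k$, so that $E\psi_k=\uR^k-\frac d2\log k$. Let $\Lambda_k(u)=\log(\mu^k_{\theta+u/\sqrt k}(S^k)/\mu^k_\theta(S^k))$. Restricting the mixture to a ball inside $\Theta_d$ gives
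\begin{equation}
\psi_k(\theta)\le-E_\theta\log\int_{\|u\|\le L}w(\theta+u/\sqrt k)\,e^{\Lambda_k(u)}\,du .
\label{eq:ball}
\end{equation}
For $L=\rho/(2K)$, each transition probability moves by at most $\rho/(2\sqrt k)$. Bounding the divergence of each row by its $\chi^2$-divergence gives $-E_\theta\Lambda_k(u)\le\log(2/\rho)+1$. By Jensen's inequality and~\eqref{eq:det}, $\psi_k(\theta)\le c(1-\log\rho)$ for all $k$, and this bound is integrable.

Now fix $\theta$ and any $L$. By Taylor's formula and $N_{ij}/k\to\pi_i\theta_{ij}$,
\[
E_\theta\sup_{\|u\|\le L}\big|\Lambda_k(u)-u\cdot\zeta_k+\tfrac12u^\top\mc I(\theta)u\big|\to0 .
\]
Here the score $\zeta_k$ is linear in the $M_{ij}/\sqrt k$, has bounded second moments, and satisfies $\zeta_k\Rightarrow\zeta\sim\mc N(0,\mc I(\theta))$. The logarithm of the next integral is Lipschitz in $\zeta$, so~\eqref{eq:ball} gives
\[
\limsup_k\psi_k(\theta)\le-\log w(\theta)-E\log\int_{\|u\|\le L}e^{u\cdot\zeta-u^\top\mc I(\theta)u/2}\,du .
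\]
As $L\to\infty$, the right side decreases to $\log C-\frac d2\log(2\pi e)$. The reverse Fatou lemma now gives (a).
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

We proved the redundancy formula of Beirami and Fekri by approximating the posterior in the shortest link of their model and carrying the approximation to the ends by data processing. The proof uses a central limit theorem for an estimator, the Clarke--Barron upper bound, and logarithmic integrability. The last of these is an added hypothesis that cannot be deleted from our theorem. All three hold for the full memoryless and first-order Markov families, for which the formula is therefore unconditional.

\appendix

\begin{lemma}
\label{lem:local}
Consider a sequence of pairs $(\theta,V)$ with $\theta\sim w$, and functions $T$ such that $T(V)-\theta\to0$ in probability. For every bounded measurable $f$ we have $f(\theta)\approx E[f(\theta)|V]$. If in addition $T(V)\sim w$, then $f(\theta)\approx f(T(V))$.
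\end{lemma}
\begin{IEEEproof}
If $f$ is bounded and continuous on $\mathbb R^d$, then $f(\theta)\approx f(T(V))$, and conditioning on $V$ gives the first claim as well. Such functions are dense in $L^1(w)$. Replacing $f$ by $\tilde f$ changes the $L^1$ distance in either claim by at most $2\|f-\tilde f\|_{L^1(w)}$.
\end{IEEEproof}

\end{document}
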